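\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cyc}{\mathsf{c}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Graph Alignment at Nearly Constant Noise\\ on the Central Path of the Birkhoff Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
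The Birkhoff relaxation of graph alignment minimizes $\|AX-XB\|_F^2$ over doubly stochastic matrices. On the Gaussian Wigner Model with noise $\sigma$, published guarantees stop at $\sigma\approx n^{-1/2}$, where the solution ceases to be close to the planted permutation $\Pi^\star$. Experiments suggest that rounding works up to nearly constant noise. We prove this for the central path $X_\eta$ of the relaxation, that is, for the solution computed by the barrier method at duality gap $\eta$. For an absolute constant $C_0$ and any gap with $(\sigma^2+1/n)^{1/C_0}\le\eta\le(\log n)^{-25}$, we show that $nX_\eta$ is the sum of a large multiple of $\Pi^\star$, an entrywise much smaller matrix, and a negligible remainder. Consequently, for $\sigma$ up to $1/\mathrm{polylog}(n)$, both row-wise and Hungarian rounding align a $1-o(1)$ fraction of the vertices, and one refinement step aligns all of them. The main tool is a bound on the entries and the diagonal of any smooth non-expansive matrix iteration. The endpoint $\eta=0$ is not covered.
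\end{abstract}

\section{Introduction}
Let $A$ and $B$ be the weighted adjacency matrices of two graphs on $[n]$. \emph{Graph alignment} asks for the relabeling under which they agree best. This is the quadratic assignment problem $\min_{X\in\calP_n}\|AX-XB\|_F^2$, where $\calP_n$ is the set of permutation matrices. The problem is NP-hard. A standard approach \cite{ZBV,ABK} is to solve instead the \emph{Birkhoff relaxation}
\begin{align}
X^\star\in\arg\min_{X\in\calB_n}\tfrac12\|AX-XB\|_F^2 \label{eq:birkhoff}
\end{align}
over the set $\calB_n$ of doubly stochastic matrices, and to round the result.

The barrier method solves \eqref{eq:birkhoff} by following its \emph{central path}
\begin{align}
X_\eta=\arg\min_{X\in\calB_n}\ \tfrac12\|AX-XB\|_F^2-\frac{\eta}{n^2}\sum_{i,j}\log X_{ij},\qquad \eta>0. \label{eq:path}
\end{align}
The parameter $\eta$ is the duality gap, so the objective in \eqref{eq:birkhoff} at $X_\eta$ is within $\eta$ of its minimum \cite[Section 11.2]{BV}.

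Varma, Waldspurger and Massouli\'e \cite{VWM} proved that $X^\star$ is close to the planted permutation when $\sigma\ll n^{-1}$, and far from it when $\sigma\gg n^{-1/2}$. In their experiments, however, rounding keeps working long after this transition. They suggested that it succeeds at nearly constant noise, and left the whole regime $\sigma\gg n^{-1/2}$ open. This paper explains that behavior along the central path.

\subsection{Gaussian Wigner Model}
A GOE matrix is symmetric and has independent centered Gaussian entries on and above the diagonal, with variance $2/n$ on the diagonal and $1/n$ off it. Let $A,Z$ be independent GOE matrices, let $\pi^\star$ be a permutation, and let $\Pi^\star_{ij}=\one\{j=\pi^\star(i)\}$. We observe $A$ and $B=(\Pi^\star)^T(A+\sigma Z)\Pi^\star$, and wish to recover $\pi^\star$.

\subsection{Main Contributions}
First, we determine the shape of $X_\eta$ far beyond the transition. Up to powers of $1/\eta$, the matrix $nX_\eta$ has size $\min(n,\sigma^{-2})$ on the planted pairs and is bounded elsewhere, apart from a remainder that affects few rows. Rounding therefore succeeds for $\sigma\le1/\mathrm{polylog}(n)$. The gap $\eta$ need not be tuned. It may lie anywhere between a small power of the noise and $(\log n)^{-25}$, so it may be polynomially small when $\sigma$ is.

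Second, we prove a general estimate (Lemma~\ref{lem:iteration}) for non-expansive iterations that alternate smooth entrywise maps with left and right multiplications by $A$ and $Z$. Its loss is polynomial in the number of steps. This lets us follow an iteration to convergence, and so handle the non-negativity constraints without a formula for the solution.

We do not treat the exact minimizer $X^\star$. Our bounds deteriorate polynomially as $\eta\to0$, and the corresponding statement at $\eta=0$ remains open. We have not optimized the exponents.

\subsection{Related Work}
The closest works are \cite{VWM} and its sequel by Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW}. The latter proves $\|X^\star-\Pi^\star\|_F^2=o(n)$ for $\sigma=o(n^{-1/2}/\log^4n)$, and again poses rounding beyond $n^{-1/2}$ as an open problem. Araya and Tyagi \cite{AT} analyze the simplex relaxation at $\sigma=0$. Fan, Mao, Wu and Xu \cite{FMWX1,FMWX2} reach inverse polylogarithmic noise, with exponent one in \cite{FMWX1}. They drop non-negativity and add a ridge penalty, which makes the optimality conditions linear. Table~\ref{tab} compares these results. An iterative algorithm unrelated to \eqref{eq:birkhoff} tolerates constant noise \cite{DL}.

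\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Paper}&\textbf{Estimator}&\textbf{Keeps $X\ge0$}&\textbf{Noise}\\ \hline
\cite{FMWX1}&Ridge penalty, total sum&no&$O(1/\log n)$\\
\cite{FMWX2}&Ridge penalty, row sums&no&$1/\mathrm{polylog}(n)$\\
\cite{AT}&Simplex, minimizer&yes&$0$\\
\cite{VWM}&Birkhoff, minimizer&yes&$n^{-1-\epsilon}$\\
\cite{MVVW}&Birkhoff, minimizer&yes&$o(n^{-1/2}/\log^4n)$\\
This paper&Birkhoff, central path&yes&$1/\mathrm{polylog}(n)$\\ \hline
\end{tabular}
\caption{Guarantees for quadratic relaxations on the Gaussian Wigner Model.}\label{tab}
\end{table}

Several ideas in the proof come from elsewhere. Deleting several vertices at once is a form of the cavity method, which Han \cite{Han} uses for vector iterations. Jones and Pesenti \cite{JP} showed that diagrams with cycles are negligible for polynomial iterations. Our treatment of cycles adapts the hybrid argument of \cite{BBBV}. The proof of Lemma~\ref{lem:rip} was suggested by the use of subspaces spanned by sparse vectors in coding theory \cite{KP}.

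\section{Main Result}
\begin{theorem}\label{thm:main}
There is an absolute constant $C_1\ge1$ with the following property. Let $A,B$ follow the Gaussian Wigner Model, set $\varepsilon=\sigma^2+1/n$, and suppose that
\[
\varepsilon^{1/(3C_1)}\le\eta\le(\log n)^{-25}.
\]
Then, with probability $1-o(1)$, we can write $nX_\eta=t\,\Pi^\star+W+E$, where $t=\langle X_\eta,\Pi^\star\rangle$ and the following hold.
\begin{itemize}
\item \textbf{Flat Background:} $W/n\in\calB_n$, $\langle W,\Pi^\star\rangle=0$, and $\max_{i,j}W_{ij}\le\eta^{-C_1}$.
\item \textbf{Large Signal:} $\eta^{C_1}/\varepsilon\le t\le\eta^{-C_1}/\varepsilon$, and $\|E\|_F^2\le\eta^{-C_1}tn$.
\end{itemize}
\end{theorem}
For example, $\eta=(\log n)^{-25}$ is allowed for every $\sigma\le(\log n)^{-38C_1}$. Both standard rounding procedures then succeed.

\begin{corollary}\label{cor:round}
In the setting of Theorem~\ref{thm:main}, let $\hat\pi(i)\in\arg\max_j(X_\eta)_{ij}$ and $\hat\Pi\in\arg\max_{\Pi\in\calP_n}\langle X_\eta,\Pi\rangle$. With probability $1-o(1)$, each of them misaligns at most $4\eta^{-2C_1}\varepsilon n=o(n)$ vertices.
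\end{corollary}
\begin{corollary}\label{cor:exact}
In the same setting, with probability $1-o(1)$, we have $\arg\max_j(A\hat\Pi B)_{ij}=\pi^\star(i)$ for every $i$.
\end{corollary}
The corollaries are proved in Appendix~\ref{app:round}.

For intuition, take $\Pi^\star=I$ and let $J$ be the all-ones matrix. For $n^{-1/2}\ll\sigma\ll1$, the minimizer $\bar X$ of the expected objective satisfies $n\bar X\approx2\sigma^{-2}I+J$ \cite{FMWX1,VWM}. Theorem~\ref{thm:main} gives the random solution the same shape, with $J$ replaced by a random matrix $W$.

This $W$ is the solution when the planted pairs are forbidden, and its residual $R=AW-WB$ has norm about $n$. Moving from $W$ to $(1-t/n)W+tI$ changes the rescaled objective by roughly
\[
-\frac tn\|R\|_F^2+\frac12\sigma^2t^2n-t\sigma\langle Z,R\rangle .
\]
The first two terms balance at $t\approx\sigma^{-2}$. The difficulty is that norm estimates only give $|\langle Z,R\rangle|\lesssim n^{3/2}$ and $W_{ij}\lesssim\sqrt n$. Both bounds must be improved by a factor $\sqrt n$, and Lemma~\ref{lem:iteration} does this.

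\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The substitution $X\mapsto X(\Pi^\star)^T$ reduces the problem to $\Pi^\star=I$. We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ is the Frobenius norm, $c$ and $C$ are positive absolute constants that may change, and $n$ is large.
\item $a\prec b$, or $a=O_\prec(b)$, means that the norm of $a$ is at most $\kappa^Cb$. In this section and in Appendix~\ref{app:main}, $\kappa$ is a fixed power of $1/\eta$, so $\prec$ absorbs powers of $\log n$.
\item $LX=AX-XB$. The operator $L$ is self-adjoint, and $LI=-\sigma Z$.
\item $\calQ X=(I-J/n)X(I-J/n)$ is the projection onto matrices with zero row and column sums. The range of $\calQ^\perp=1-\calQ$ consists of the matrices $\mu\one^T+\one\nu^T$.
\end{itemize}

Let $\delta=(\log n)^{-11}$. Call $S\subset[n]^2$ \emph{sparse} if it has at most $\delta n$ elements in each row and each column. The objective controls sparse perturbations, and the barrier controls the rest.

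\begin{lemma}\label{lem:rip}
With probability $1-o(1)$, we have $\|A\|_\op,\|Z\|_\op\le3$, and every traceless $E$ with sparse support satisfies $\|AE-EA\|\ge1.2\|E\|$.
\end{lemma}
Call this event $\Omega$. On $\Omega$ we have $\|L\|_\op\le7$, and $\|LE\|\ge\|E\|$ for such $E$. Hence, for every traceless $E$ and every sparse $S$ containing the diagonal,
\begin{align}
\|E\|\le\|LE_S\|+\|E_{S^c}\|\le\|LE\|+8\|E_{S^c}\|. \label{eq:rip}
\end{align}

\begin{claim}\label{cl:barrier}
Let $W\in n\calB_n$ and $Y\ge0$ be positive off the diagonal, and let $b(Y,W)=\sum_{i\ne j}\frac{(Y_{ij}-W_{ij})^2}{Y_{ij}W_{ij}}$. There is a sparse $S$ containing the diagonal such that
$\|(Y-W)_{S^c}\|^2\le C\delta^{-2}\big(b(Y,W)+\|\calQ^\perp(Y-W)\|^2\big)$.
\end{claim}
Lemma~\ref{lem:rip} and the claims of this section are proved in Appendix~\ref{app:main}.

\subsection{Part I: Flat Background}
Let $W$ minimize $\frac12\|LW\|^2-\eta\sum_{i\ne j}\log W_{ij}$ over the matrices in $n\calB_n$ with zero diagonal. It is unique, and positive off the diagonal. There are vectors $\mu,\nu,\gamma$ such that
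\begin{align}
(L^2W)_{ij}=\mu_i+\nu_j+\eta/W_{ij}\quad(i\ne j),\qquad (L^2W)_{ii}=\mu_i+\nu_i+\gamma_i. \label{eq:kkt}
\end{align}

\begin{claim}\label{cl:apriori}
With probability $1-o(1)$, we have $\|LW\|^2\ge cn^2(\log n)^{-24}$. Moreover, all rows and columns of $W$ and $L^2W$ have norm $O_\prec(\sqrt n)$, and one can choose $\mu,\nu$ with $\|\mu\|_\infty+\|\nu\|_\infty\prec1$.
\end{claim}

To go further we compute $W$ by an iteration. A \emph{smooth non-expansive iteration with parameter $\kappa$} is a recursion of at most $\kappa$ steps,
\[
U^0=0,\qquad Y^s_{pq}=\phi^s_{pq}(U^s_{pq}),\qquad U^{s+1}=\calM^sY^s,
\]
on $n\times n$ arrays with entries in $\bbR^2$, subject to two conditions.
\begin{enumerate}
\item[(i)] The maps $\phi^s_{pq}:\bbR^2\to\bbR^2$ are deterministic, smooth and $1$-Lipschitz. They satisfy $|\phi^s_{pq}(0)|\le\kappa$ and $|\nabla^j\phi^s_{pq}|=O_j(\kappa^j)$ for all $j\ge1$, and they are affine when $p=q$.
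\item[(ii)] Each $\calM^s$ is a $2\times2$ array of polynomials, with bounded degree and coefficients, in the left and right multiplications by $A$, $Z$ and $J/n$. It has operator norm at most $1$ whenever $A,Z$ are replaced by symmetric matrices of operator norm at most $3$ and $J/n$ by an orthogonal projection, in any dimension.
\end{enumerate}

\begin{lemma}\label{lem:iteration}
If $\log n\le\kappa\le n^c$, then with probability $1-o(1)$ such an iteration satisfies, for all $s$,
\[
\max_{k\ne l}|U^s_{kl}|\le\kappa^C\qquad\text{and}\qquad\sum_k|U^s_{kk}|^2\le\kappa^Cn .
\]
\end{lemma}
We prove this lemma in Section~\ref{sec:iteration}.

Let $\alpha=1/49$ and $U^\ast=W-\alpha(L^2W-\mu\one^T-\one\nu^T)$. By Claim~\ref{cl:apriori}, the rows and columns of $U^\ast$ have norm at most $\Lambda\sqrt n$, for a deterministic $\Lambda=\eta^{-C}$. We define two entrywise maps.
\begin{itemize}
\item Off the diagonal, $\phi(u)=\frac12(u+\sqrt{u^2+4\alpha\eta})$, the positive root of $y-\alpha\eta/y=u$. On the diagonal, $\phi=0$.
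\item Off the diagonal, $\vartheta$ is a smooth $1$-Lipschitz cutoff that equals the identity on $[-3\Lambda,3\Lambda]$ and is bounded by $6\Lambda$. On the diagonal, $\vartheta$ is the identity.
\end{itemize}
Starting from $U^0=0$, we run the splitting scheme of Davis and Yin \cite{DY} with its multipliers clipped:
\begin{align}
Y^s=\phi(U^s),\qquad U^{s+1}=\calQ(1-\alpha L^2)Y^s+\calQ^\perp\vartheta\big(\calQ^\perp(J+U^s-Y^s)\big). \label{eq:scheme}
\end{align}

\begin{claim}\label{cl:converge}
With probability $1-o(1)$, we have $\|Y^{s_0}-W\|\le1$ for a deterministic $s_0\le\eta^{-C}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:main} (Part I)]
One step of \eqref{eq:scheme} consists of two steps satisfying (i) and (ii):
\begin{align*}
(u_1,u_2)&\mapsto(\phi(u_1),\,1+u_1-\phi(u_1)), &(X_1,X_2)&\mapsto(\calQ(1-\alpha L^2)X_1,\ \calQ^\perp X_2),\\
(u_1,u_2)&\mapsto(u_1,\,\vartheta(u_2)), &(X_1,X_2)&\mapsto(\calQ X_1+\calQ^\perp X_2,\ 0).
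\end{align*}
The first entrywise map is $1$-Lipschitz because $0\le\phi'\le1$. Once $Y^{s_0}$ is computed, we finish with the linear map $(X_1,X_2)\mapsto\frac1{60}(L^2X_1,\,Z\,LX_1)$, which also satisfies (ii).

Lemma~\ref{lem:iteration} applies with $\kappa=\eta^{-C}$, which is at most $n^c$ if $C_1$ is large. By Claim~\ref{cl:converge}, the entries of $W$ are $O_\prec(1)$, and the diagonals of $L^2W$ and $Z\,LW$ have norm $O_\prec(\sqrt n)$. Using \eqref{eq:kkt} and $\langle Z,LW\rangle=\Tr(Z\,LW)$, we obtain
\begin{align}
\max_{i,j}W_{ij}\prec1,\qquad\|\gamma\|\prec\sqrt n,\qquad|\langle Z,LW\rangle|\prec n. \label{eq:flat}
\end{align}
The first bound is Part I.
\end{proof}

\subsection{Part II: Large Signal}
\begin{proof}[Proof of Theorem~\ref{thm:main} (Part II)]
Let $Y=nX_\eta$, $t=\Tr X_\eta$ and $\Theta=Y-W=tI+E$. Then $\Tr E=0$ and $\calQ^\perp\Theta=0$. By optimality, the matrix $L^2Y-(\eta/Y_{ij})_{i,j}$ lies in the range of $\calQ^\perp$. Pair this matrix and \eqref{eq:kkt} with $\Theta$, and subtract. By \eqref{eq:flat},
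\begin{align}
\calE:=\|L\Theta\|^2+\eta\,b(Y,W)=\eta n-\sum_i\gamma_i(t+E_{ii})\prec n(1+t)+\sqrt n\,\|E\|. \label{eq:energy}
\end{align}

Let $S$ be given by Claim~\ref{cl:barrier}, so that $\|E_{S^c}\|^2=\|\Theta_{S^c}\|^2\prec\calE$. Conditionally on $A$, the entries of $AZ$ are Gaussian with variance $O(1/n)$. So they are all $O(\sqrt{\log n/n})$ with probability $1-o(1)$. Since $LZ=AZ-ZA-\sigma Z^2$ and $\|Z\|=(1+o(1))\sqrt n$, this gives $\|(LZ)_S\|\le\frac12\|Z\|$. Now pair $t\sigma Z=LE-L\Theta$ with $Z$, and also apply \eqref{eq:rip}:
\[
t\sigma\|Z\|\le\tfrac12\|E\|+7\|E_{S^c}\|+\|L\Theta\|,\qquad
\|E\|\le\|L\Theta\|+t\sigma\|Z\|+8\|E_{S^c}\|.
\]
These two inequalities imply $\|E\|^2+\sigma^2t^2n\prec\calE$. Combining this with \eqref{eq:energy},
\begin{align}
\calE+\|E\|^2+\sigma^2t^2n\prec n(1+t). \label{eq:upper}
\end{align}

To bound $t$ from below, pair the optimality condition for $Y$ with $I-Y/n$:
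\[
\frac1n\|LY\|^2-\eta n=-\sigma\langle Z,LY\rangle-\eta\sum_i\frac1{Y_{ii}}\le\sigma|\langle Z,LW\rangle|+\sigma\|Z\|\sqrt{\calE}.
\]
By Claim~\ref{cl:apriori} and $\eta\le(\log n)^{-25}$, we have $\|LY\|^2\ge\frac12\|LW\|^2-\calE\ge2\eta n^2-\calE$. Hence \eqref{eq:flat} and \eqref{eq:upper} give
\[
\eta n\prec(1+t)+\sigma n\sqrt{1+t}.
\]
It follows that $1\prec\varepsilon(1+t)$. If $C_1$ is large, this gives $t\ge\eta^{C_1}/\varepsilon\ge1$. Finally, \eqref{eq:upper} and $t\le n$ give $\|E\|^2\prec tn$ and $t\prec1/\varepsilon$.
\end{proof}

\begin{remark}[Near-optimality alone is not enough]
Suppose also that $\sigma^2n\ge\eta^{-3C_1}$. Then \eqref{eq:upper} gives $\|L(X_\eta-W/n)\|^2\le\eta$, while $\|LW/n\|^2\gg\eta$. So both $X_\eta$ and $W/n$ solve \eqref{eq:birkhoff} up to a factor $1+o(1)$. Yet $W/n$ vanishes on every planted pair. An argument that uses only this degree of optimality therefore cannot prove Corollary~\ref{cor:round}.
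\end{remark}

\section{Proof of Lemma~\ref{lem:iteration}}\label{sec:iteration}
In this section $\prec$ refers to the parameter $\kappa$ of the iteration. Let $(x_e)$ be the standard Gaussian coordinates of $(A,Z)$, and let $\nabla$ be the gradient in these coordinates. An index $e$ is an edge or a loop on $[n]$, labeled $A$ or $Z$.

\subsection{Off-Diagonal Entries}
\begin{claim}\label{cl:influence}
There is $c_0>0$ such that the following holds with probability at least $1-e^{-\kappa}$ when $\log n\le\kappa\le n^{c_0}$. For all $s$ and all distinct $k,l,m$, we have $|U^s_{kl}|+|\nabla U^s_{kl}|\prec1$, and $U^s_{kl}$ is within $O_\prec(n^{-1/2})$ of a random variable that does not depend on row $m$ of $A$ and $Z$.
\end{claim}

\begin{proof}
\emph{Unrolling.} Evaluate each monomial of each $\calM^s$ one factor at a time. Store the partial products as extra coordinates, on which the entrywise map is the identity. The iteration becomes one system
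\[
U=\calT Y,\quad Y_{pq}=\Phi_{pq}(U_{pq}),\quad(\calT h)_{pq}=\sum_{M\in\{I,J/n,A,Z\}}\sum_r\big(M_{pr}K_Mh_{rq}+M_{rq}K'_Mh_{pr}\big).
\]
The unknowns are \emph{fields}, meaning $n\times n$ arrays with entries in $\bbR^d$, where $d=O(\kappa)$. The $d$ coordinates are ordered in layers. The map $\Phi$ acts within layers, and the deterministic matrices $K_M,K_M'$ send each layer to later ones.

\emph{Deleting vertices.} The \emph{cross} of a vertex $m$ is the union of row $m$ and column $m$. Let $P_m$ be the restriction to it. An array is \emph{$m$-free} if it vanishes on this cross and does not depend on row $m$ of $A$ and $Z$. For $T\subset[n]$, define
\[
U^T=\calT Y^T,\qquad Y^T_{pq}=\one\{p,q\notin T\}\,\Phi_{pq}(U^T_{pq}).
\]
For $m\in T$, the fields $Y^T$ and $(1-P_m)U^T$ are $m$-free. Also $U^T_{pq}=0$ when $p,q\in T$. For the rest of this proof, superscripts list deleted vertices. Put $\Delta_mF^T=F^T-F^{T\cup\{m\}}$ and $\Delta_V=\prod_{m\in V}\Delta_m$.

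\emph{Linear response.} Call an entrywise multiplier $D$ \emph{admissible} if it vanishes on the crosses of $O(\kappa)$ vertices, and elsewhere $D_{pq}$ is an average of Jacobians of $\Phi_{pq}$. Let $G[D]=(1-\calT D)^{-1}\calT$. Then $u=G[D]h$ is the solution of $u=\calT(Du+h)$, and
\[
G[D']-G[D]=G[D'](D'-D)G[D]=G[D](D'-D)G[D'].
\]
We work on the event $\|A\|_\op,\|Z\|_\op\le3$, which has probability $1-e^{-cn}$. The linear system alternates entrywise contractions with the maps $\calM^s$ evaluated at principal minors. By (ii), the latter have norm at most $1+O(\kappa/n)$. Hence $\|G[D]\|_\op\prec1$ for all admissible $D$.

If $D$ and $h$ are $m$-free, then
\begin{align}
\|P_mG[D]h\|+\|P_mG[D]^\ast h\|\prec\|h\|/\sqrt n. \label{eq:gauss}
\end{align}
Indeed, $G[D]h=\calT h'$, where $h'=h+DG[D]h$ is $m$-free. Given $h'$, the vector $P_m\calT h'$ is Gaussian with second moment $O_\prec(\|h'\|^2/n)$. The adjoint is treated in the same way. Each instance of \eqref{eq:gauss} fails with probability at most $e^{-\kappa^3}$. We use only $n^{O(\kappa)}$ instances, so we may assume that they all hold.

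\emph{Induction.} We show by induction on $a$ that, on layer $a$,
\begin{align}
|\Delta_mU^T_{pq}|\le n^{-1/4}\quad\text{for }|T|\le3(d-a)\text{ and distinct }p,q,m\notin T. \label{eq:hyp}
\end{align}
To treat layer $a$, set $\Phi=0$ on that layer and all later ones. This does not change $U$ up to layer $a$. All Taylor remainders then involve only earlier layers, where \eqref{eq:hyp} is available, and they vanish on the diagonal. We fix $T$ and suppress it, and we delete at most three further vertices. Earlier layers enter only through \eqref{eq:hyp}, so the exponents hidden in $\prec$ do not grow with $a$.

\medskip\noindent\textbf{Step 1: Norms of differences.} We show that
\begin{align}
\|\Delta_VU\|+\|\Delta_VY\|\prec n,\ n^{1/2},\ n^{1/4},\ 1\quad\text{for }|V|=0,1,2,3\text{ respectively}. \label{eq:diff}
\end{align}
At the entry $(p,q)$ let $V'=V\setminus\{p,q\}$, so that $(\Delta_VY)_{pq}=\Delta_{V'}\Phi_{pq}(U_{pq})$. Interpolate multilinearly between the $2^{|V'|}$ values of $U_{pq}$ and differentiate. This gives
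\[
(\Delta_VY)_{pq}=D_{pq}\Delta_{V'}U_{pq}+N_{pq}
\]
with $D$ admissible. If $V'=\emptyset$, we interpolate from $0$ instead, and $N_{pq}=\Phi_{pq}(0)$. Otherwise $N_{pq}=0$ when $|V'|=1$ or $p=q$. In the remaining cases $N_{pq}$ is $O_\prec$ of a sum of products $\prod_i|\Delta_{V_i}U_{pq}|$, over partitions of $V'$ into at least two blocks. In each factor, other vertices of $V'$ may be deleted. Moreover,
\[
\Delta_{V'}U_{pq}=\Delta_VU_{pq}+\sum_{r\in V}\big(P_r\calT\Delta_{V\setminus r}Y^r\big)_{pq}.
\]
Therefore $\Delta_VY=D\Delta_VU+h$ and $\Delta_VU=G[D]h$, where \eqref{eq:gauss} with the zero multiplier gives
\[
\|h\|\prec\|N\|+n^{-1/2}\max_{r\in V}\|\Delta_{V\setminus r}Y^r\|.
\]
For $|V|=0$ and $1$ we have $\|N\|\prec n$ and $\|N\|\prec\sqrt n$. For $|V|=2$, \eqref{eq:hyp} gives $\|N\|\prec1+n^{-1/4}n^{1/2}$. For $|V|=3$, the entries off the crosses contribute $n^{-1/4}n^{1/4}+n^{-1/2}n^{1/2}$, and the $O(n)$ entries on the crosses are each $O_\prec(n^{-1/2})$. This proves \eqref{eq:diff}.

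\medskip\noindent\textbf{Step 2: One vertex barely moves the cross of another.} We show that, for $k\ne m$,
\begin{align}
\|P_k\Delta_mU\|+\|P_k\Delta_mY\|+|U_{km}|\prec1. \label{eq:cross}
\end{align}
Let $v_k=\Delta_kU^m$ and $v_m=\Delta_mU^k$. Off the two crosses, let $D_0=\Phi'(U^{km})$ and let $\mathcal V$ be multiplication by $\Phi''(U^{km})[v_k,\cdot\,]$. On the crosses, let both be zero. Put $G_0=G[D_0]$. By \eqref{eq:hyp} and \eqref{eq:diff}, we have $\|\mathcal V\|_\op\prec n^{-1/4}$ and $\|\mathcal V\|_\HS\prec\sqrt n$.

Off the crosses, Taylor's formula gives $\Delta_{km}Y=D_0\Delta_{km}U+\mathcal Vv_m$, up to an error of norm
\[
O_\prec\big(n^{-1/4}\|\Delta_{km}U\|+n^{-1/2}(\|v_k\|+\|v_m\|)\big)=O_\prec(1).
\]
On the crosses we keep the representation of Step 1. Thus $\Delta_{km}U=G[D]\mathcal Vv_m+O_\prec(1)$, where $D-D_0$ is supported on the crosses. By the resolvent identity,
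\[
\|P_k\Delta_{km}U\|\prec1+\|P_kG_0\mathcal Vv_m\|+\|P_mG_0\mathcal Vv_m\|.
\]
The field $\mathcal Vv_m$ is symmetric in $k$ and $m$, so it suffices to bound the first of the two norms.

We have $\Delta_mY^k=D_0v_m+P_mY^k+O_\prec(n^{1/4})$, so $v_m=G_0P_mY^k+O_\prec(n^{1/4})$. With $\mathcal O=P_kG_0\mathcal V$, it follows that
\[
\|\mathcal Ov_m\|\prec1+\|\mathcal OG_0P_m\|_\HS\,\|P_mY^k\|.
\]
Applying \eqref{eq:gauss} at $k$ to coordinate vectors gives $\|\mathcal O\|_\HS\prec n^{-1/2}\|\mathcal V\|_\HS\prec1$. The rows of the operator $\mathcal O$ are $m$-free fields, so \eqref{eq:gauss} at $m$ gives $\|\mathcal OG_0P_m\|_\HS\prec n^{-1/2}$. Also $\|P_mY^k\|\le\|\Delta_mY^k\|\prec\sqrt n$. Hence $\|P_k\Delta_{km}U\|\prec1$.

Finally, $\|P_kv_m\|+\|P_mv_k\|\prec1$ by \eqref{eq:gauss}. Since $\Delta_mU=\Delta_{km}U+v_m$ and $U_{km}=(\Delta_mU+v_k)_{km}$, and likewise for $U_{mk}$, we obtain \eqref{eq:cross}.

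\medskip\noindent\textbf{Step 3: The response of one entry.} Fix $k\ne l$. Let $\hat D=\Phi'(U)$ and $D_{pq}=\Phi'_{pq}\big(U_{pq}^{\{k,l\}\setminus\{p,q\}}\big)$, both set to zero on crosses that are already deleted. Off the cross of $k$, the multiplier $D$ does not depend on row $k$, and likewise for $l$. Write
\[
\hat G=G[\hat D],\qquad\hat gh=(\hat Gh)_{kl},\qquad gh=(G[D]h)_{kl}.
\]
We claim that
\begin{align}
|gh|\prec\frac{\|h\|}{\sqrt n}\ \text{ if $h$ is $k$-free or $l$-free},\qquad|gh|\prec\frac{\|h\|}{n}\ \text{ if it is both}. \label{eq:iso}
\end{align}
If $h$ is $k$-free, then $P_kG[D]h=P_k(1+G[D]D)P_kG[(1-P_k)D]h$, and \eqref{eq:gauss} gives the first bound. If $h$ is free of both, let $v=G[(1-P_k)(1-P_l)D]h$. This field vanishes on $\{k,l\}^2$, and
\begin{align}
G[D]h=v+G[D]D(P_kv+P_lv),\qquad\|P_kv\|+\|P_lv\|\prec\|h\|/\sqrt n. \label{eq:two}
\end{align}
Since $DP_kv$ is $l$-free and $DP_lv$ is $k$-free, the second bound follows from the first.

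In particular, the coefficients of $g$ are $O_\prec(1/n)$ off the two crosses. On the crosses they are $O_\prec(n^{-1/2})$, except at the \emph{corners} $(k,l)$ and $(l,k)$, where they are $O_\prec(1)$. The array $\hat D-D$ has norm $O_\prec(\sqrt n)$. By \eqref{eq:cross} it has norm $O_\prec(1)$ on the crosses, and it vanishes at the corners. Therefore
\begin{align}
\hat g=g+\rho\hat G,\qquad\rho:=g(\hat D-D),\qquad\|\rho\|\prec n^{-1/2}. \label{eq:rho}
\end{align}

\medskip\noindent\textbf{Step 4: Closing the induction.} Let $k,l,m$ be distinct and $u=\Delta_mU$. Apply Step 3 to the system with $m$ deleted. Then $u_{kl}=\hat g(P_mY+N)$, where $N$ vanishes on the cross of $m$ and elsewhere
\[
N=\Psi(U^m,u),\qquad\Psi(z,u)=\Phi(z+u)-\Phi(z)-\Phi'(z)u.
\]

\emph{The term $\hat gP_mY$.} By \eqref{eq:gauss}, $\|gP_m\|\prec n^{-1/2}$ and $\|\rho\hat GP_m\|\prec1/n$. By \eqref{eq:cross}, $P_mY=P_mY^{kl}+O_\prec(1)$. The field $P_mY^{kl}$ is free of $k$ and $l$, and has norm $O_\prec(\sqrt n)$. So \eqref{eq:iso} and \eqref{eq:rho} give $|\hat gP_mY|\prec n^{-1/2}$.

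\emph{The term $gN$.} Define $N^k,N^l,N^{kl}$ in the same way with further vertices deleted, and as zero on the deleted crosses. Then
\[
N=N^{kl}+\Delta_kN^l+\Delta_lN^k+\Delta_{kl}N .
\]
We have $|\partial_z^i\partial_u^j\Psi|\prec|u|^{2-j}$ for $i+j\le2$. By \eqref{eq:hyp} and \eqref{eq:diff}, each version of $N$ has entries $O_\prec(n^{-1/2})$ and norm $O_\prec(n^{1/4})$, and each first difference has norm $O_\prec(1)$. By \eqref{eq:iso}, the first three terms contribute $O_\prec(n^{-1/2})$.

For the last term, let $\xi_j$ be the entrywise maximum of the absolute values of all differences of $U$ of order $j$ in $k,l,m$. Off the crosses of $k$ and $l$,
\[
|\Delta_{kl}N|\prec\xi_1\xi_3+\xi_2^2+\xi_1^2\xi_2+\xi_1^4 .
\]
The sum of these entries is $O_\prec(\sqrt n)$, by \eqref{eq:hyp}, \eqref{eq:diff} and Cauchy--Schwarz. On the cross of $k$, away from the corners, $|\Delta_{kl}N|\prec|u|^2+|u^l|^2$. These entries sum to $O_\prec(1)$ by \eqref{eq:cross}, and the cross of $l$ is symmetric. The corners are $O_\prec(n^{-1/2})$. The bounds on the coefficients of $g$ now give $|gN|\prec n^{-1/2}$.

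\emph{The term $\rho\hat GN$.} Take $h=N^{kl}$ in \eqref{eq:two}, and let $w=(1-P_k)(1-P_l)v$. This field is free of $k$ and $l$, and $\|w\|\prec n^{1/4}$. Since $\|N-N^{kl}\|\prec1$ and $\|\hat D-D\|_\op\prec n^{-1/4}$, we have $\hat GN=w+O_\prec(1)$. So it remains to bound $\rho w=g(\hat D-D)w$. On the support of $w$,
\[
\hat D-D=\Delta_k\hat D^l+\Delta_l\hat D^k+\Delta_{kl}\hat D .
\]
Applied to $w$, the first two terms give an $l$-free field and a $k$-free field, both of norm $O_\prec(1)$. The third term is entrywise $O_\prec(\xi_2+\xi_1^2)$, so it gives a field whose absolute entries sum to $O_\prec(\sqrt n)$. Thus $|\rho\hat GN|\prec n^{-1/2}$.

Altogether $|\Delta_mU_{kl}|\prec n^{-1/2}$. This implies \eqref{eq:hyp} on layer $a$ if $c_0$ is small.

\medskip\noindent\textbf{Step 5: The gradient.} Apply Step 3 with nothing deleted. We have $\partial_eU_{kl}=\hat f\,(\partial_e\calT)Y$, where $\hat fh=h_{kl}+\hat g\hat Dh$. By \eqref{eq:rho}, $\hat f$ is within $O_\prec(n^{-1/2})$ of $f$, where $fh=h_{kl}+gDh$.

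Fix a label $M$. Let $h_{[p,m]}$ be the field that has $n^{-1/2}K_M$ times row $m$ of $Y$ in row $p$, plus $n^{-1/2}K'_M$ times column $m$ of $Y$ in column $p$. For $e=\{p,m\}$, the field $(\partial_e\calT)Y$ is a bounded multiple of $h_{[p,m]}+h_{[m,p]}$. Any functional $f'$ satisfies
\[
\sum_p|f'h_{[p,m]}|^2\prec\|f'\|^2\,\|P_mY\|^2/n .
\]
So each $m\in\{k,l\}$ contributes $O_\prec(1)$ to $|\nabla U_{kl}|^2$. For any other $m$, we may replace $\hat f$ by $f$ and $Y$ by $Y^{kl}$, at a cost $O_\prec(1/n)$. Then $h_{[p,m]}$ vanishes at $(k,l)$. It is free of both $k$ and $l$ if $p\notin\{k,l\}$, and of one of them otherwise. By \eqref{eq:iso}, this $m$ contributes $O_\prec(1/n)$. Hence $|\nabla U_{kl}|\prec1$.
\end{proof}

\subsection{Diagonal Entries}
Write $\|\cdot\|_p$ for the $L^p$ norm and $\|F\|_{j,p}=\sum_{i\le j}\|\nabla^iF\|_p$. We first record that the iterates are smooth. The proof is in Appendix~\ref{app:sobolev}.

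\begin{claim}\label{cl:sobolev}
Let $\log n\le\kappa\le n^{c_0/3}$. For each fixed $j$ and all $s$, we have $\|U^s\|_{j,2}+\|Y^s\|_{j,2}\le\kappa^{O_j(1)}n$.
\end{claim}

The orthonormal Hermite polynomials $\mathsf h_H$ in the variables $x_e$ are indexed by multigraphs $H$ on $[n]$. The degree of $\mathsf h_H$ is the number of edges of $H$. If $F_j$ is the part of $F$ of degree $j$, then $\|F\|_{i,2}^2$ is comparable to $\sum_j(1+j)^i\|F_j\|_2^2$.

A vector-valued polynomial $F$ of degree at most $j$ satisfies $\|F\|_q\le(q-1)^{j/2}\|F\|_2$ for $q\ge2$, by hypercontractivity \cite[Section 1.4]{Nualart}. With H\"older's inequality this gives, for any random variable $\zeta$,
\begin{align}
\|\zeta F\|_2\le3\|\zeta\|_{2j+4}\|F\|_2. \label{eq:hyper}
\end{align}

The \emph{cycle rank} of a multigraph is its number of edges, minus its number of vertices, plus its number of components. Define an operator $\cyc$ on random arrays as follows. In the entry $(k,l)$, it multiplies $\mathsf h_H$ by the cycle rank of $H+kl$, the graph $H$ with one extra edge $kl$. For $k=l$ the extra edge is a loop, so
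\[
\bbE\sum_k|U^s_{kk}|^2\le\|\sqrt\cyc\,U^s\|_2^2 .
\]
We show that each linear step and each entrywise step increases $\|\sqrt\cyc\,\cdot\,\|_2$ by at most $O_\prec(\sqrt n)$. Then $\|\sqrt\cyc\,U^s\|_2^2\prec n$ for all $s$, and Markov's inequality completes the proof of Lemma~\ref{lem:iteration}.

\medskip\noindent\textbf{Linear steps.} Denote the basis vectors by $(k,l,H)$. Left multiplication by $A$ equals $\mathsf a+\mathsf a^\ast$, where $\mathsf a$ sends $(p,l,H)$ to a combination of the vectors $(k,l,H+kp)$, $k\in[n]$. In degree $j$ the coefficients are at most $\sqrt{2(j+1)/n}$, and each output comes from at most $j+1$ inputs. So $\mathsf a$ has norm $O(j+1)$ in degree $j$.

Suppose that $k$ is not $p$, not $l$, and not a vertex of $H$. Then $H+kp+kl$ is a subdivision of $H+pl$, and the two graphs have the same cycle rank. So the commutator $[\sqrt\cyc,\mathsf a]$ has only $O(j+1)$ nonzero coefficients in each row and column. Its norm in degree $j$ is therefore at most $C(j+1)^2/\sqrt n$.

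Left multiplication by $J/n$ sends $(p,l,H)$ to $\frac1n\sum_k(k,l,H)$. Here the cycle rank changes only if $k$ or $p$ is equal to $l$ or is a vertex of $H$. For fixed $l$ and $H$, the commutator thus has Hilbert--Schmidt norm at most $C(j+1)/\sqrt n$. Multiplication by $Z$ and right multiplications are treated in the same way. By the Leibniz rule,
\[
\|[\sqrt\cyc,\calM^s]Y^s\|_2\le Cn^{-1/2}\|Y^s\|_{C,2}\prec\sqrt n .
\]

Next let $\zeta=\|\calM^s\|_\op\one\{\|\calM^s\|_\op>1\}$. By (ii), $\|\zeta\|_p\le p^Ce^{-cn/p}\le Cp^{C+1}/n$. Applying \eqref{eq:hyper} in each degree gives $\|\zeta\sqrt\cyc\,Y^s\|_2\prec1$. Hence
\[
\|\sqrt\cyc\,U^{s+1}\|_2\le\|\sqrt\cyc\,Y^s\|_2+O_\prec(\sqrt n).
\]

\medskip\noindent\textbf{Entrywise steps.} On the diagonal, $\phi^s$ is an affine contraction, so these entries add at most $\kappa\sqrt n$. Now fix $k\ne l$.

We first write $\cyc$ in terms of derivatives. Merge $k$ and $l$ into one root. The cycle rank of the merged $H$ equals that of $H+kl$. A \emph{branch} is a maximal set of edges connected through non-root vertices. Branches share at most the root, so their cycle ranks add. Let $w_e(H)\in[0,1]$ be the cycle rank of the branch of the new edge in $H+e$, divided by the number of edges of that branch. Regard $w_e$ as an operator that is diagonal in the Hermite basis. Since $\partial_e\mathsf h_H=\sqrt{H_e}\,\mathsf h_{H-e}$, where $H_e$ is the multiplicity of $e$, we have
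\begin{align}
\|\sqrt\cyc\,f\|_2^2=\sum_e\|\sqrt{w_e}\,\partial_ef\|_2^2. \label{eq:dirichlet}
\end{align}

By the chain rule, $\partial_eY^s_{kl}=\psi\,\partial_eU^s_{kl}$, where $\psi=(\phi^s_{kl})'(U^s_{kl})$ has operator norm at most $1$. Let $\bbE_m$ integrate out row $m$ of $A$ and $Z$. For $m\notin\{k,l\}$ and $p\ge2$,
\begin{align}
\|\psi-\bbE_m\psi\|_p\le(p\kappa)^C/\sqrt n. \label{eq:lowinf}
\end{align}
If $p\kappa\le n^{c_0}$, this is Claim~\ref{cl:influence} with parameter $p\kappa$, whose failure probability is at most $n^{-p}$. Otherwise it is trivial.

We now use a hybrid argument. The value $w_e(H)$ is computed by a decision tree that explores the branch of $e$. Each query names a vertex other than $k,l$ and reveals the multiplicities of all edges at that vertex. If $H$ has $j$ edges, at most $j+2$ queries are made.

For a node $\tau$ of this tree, let $Q_\tau$ project onto the span of the $\mathsf h_H$ that reach $\tau$. Let $m_\tau$ be the next vertex queried, and let $\psi_\tau$ be $\psi$ with the rows already queried integrated out. Telescoping along the tree gives, for any polynomial $F$,
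\[
\psi F=\sum_{\tau\text{ leaf}}\psi_\tau Q_\tau F+\sum_{\tau\text{ internal}}(\psi_\tau-\bbE_{m_\tau}\psi_\tau)Q_\tau F .
\]
Multiplication by a function of the unqueried coordinates preserves the range of $Q_\tau$. So the terms of the first sum are orthogonal, and $w_e$ is constant on each of them. After applying $\sqrt{w_e}$, that sum has norm at most $\|\sqrt{w_e}F\|_2$.

In the second sum, terms at the same depth are orthogonal. If $F$ has degree $j$, then \eqref{eq:hyper}, \eqref{eq:lowinf} and Jensen's inequality bound each term by $((j+2)\kappa)^Cn^{-1/2}\|Q_\tau F\|_2$. We sum over the at most $j+2$ depths, and then over the degrees of a general $F$. By density of the polynomials,
\[
\|\sqrt{w_e}\,\psi F\|_2\le\|\sqrt{w_e}\,F\|_2+\kappa^Cn^{-1/2}\|F\|_{C,2}.
\]
Take $F=\partial_eU^s_{kl}$ and apply Minkowski's inequality over $e,k,l$. By \eqref{eq:dirichlet} and Claim~\ref{cl:sobolev},
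\[
\|\sqrt\cyc\,Y^s\|_2\le\|\sqrt\cyc\,U^s\|_2+O_\prec(\sqrt n).
\]
This completes the proof of Lemma~\ref{lem:iteration}.\qed

\section{Conclusion and Future Work}
Along the central path, the transition at $\sigma\approx n^{-1/2}$ does not affect rounding. The planted pairs stand out from the background by a factor of about $\sigma^{-2}$, and this persists up to inverse polylogarithmic noise.

The main remaining question is the endpoint $\eta=0$. There the barrier no longer supplies curvature, and $\phi$ becomes $u\mapsto\max(u,0)$. Extending our proof appears to require a bound on the number of entries that lie near this kink. It would also be of interest to find the correct power of $\log n$, and to treat Erd\H{o}s--R\'enyi inputs.

\appendix
\section{Rounding Procedures}\label{app:round}
\begin{proof}[Proof of Corollary~\ref{cor:round}]
Take $\Pi^\star=I$. Theorem~\ref{thm:main} gives $t\ge\eta^{-2C_1}$, so $0\le W_{ij}\le t/4$. If $\hat\pi(i)=j\ne i$, then $E_{ij}-E_{ii}\ge3t/4$, so row $i$ of $E$ has squared norm at least $t^2/4$. If $\hat\Pi$ makes $m$ errors, then
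\[
0\le\langle nX_\eta,\hat\Pi-I\rangle\le-\tfrac34tm+\sqrt{2m}\,\|E\| .
\]
In both cases the number of errors is at most $4\|E\|^2/t^2\le4\eta^{-2C_1}\varepsilon n\le4\eta^{C_1}n$.
\end{proof}
\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Take $\Pi^\star=I$. With probability $1-o(1)$, all entries of $A$, $B$ and $AB-I$ are $O(\sqrt{\log n/n})$. The matrix $\hat\Pi-I$ has $o(n/\log n)$ nonzero entries. So every entry of $A\hat\Pi B-I$ is $o(1)$.
\end{proof}

\section{Technical Details for Section~\ref{sec:main}}\label{app:main}
\subsection{Proof of Lemma~\ref{lem:rip}}
We use nets, Gaussian concentration, Maurey's sampling argument and the Hanson--Wright inequality, all as in \cite{Ver}. The operator norm bounds are standard. Let $\beta=(\log n)^{-5}$, so that $\delta\log n=\beta^2$. Let $\mathcal U$ be a $1/n$-net of the unit vectors with at most $\delta n$ nonzero entries, with $|\mathcal U|\le e^{C\beta^2n}$. A union bound over $\mathcal U$ gives $\|Au\|\ge0.99$ for all such vectors $u$.

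Normalize $\|E\|=1$, and define the symmetric form $q(E,F)=\Tr(E^TAFA)$. The rows and columns of $E$ have at most $\delta n$ nonzero entries, so
\[
\|AE-EA\|^2\ge2(0.99)^2-2q(E,E).
\]
It suffices to prove $q(E,E)\le0.1+o(1)$, uniformly in $E$.

Let $\tau_i=2^i(\beta n)^{-1/2}$. Let $F_i$ be $E$ with its singular values clipped at $\tau_i$, and put $E_0=F_0$ and $E_i=F_i-F_{i-1}$. Only $O(\log n)$ of the $E_i$ are nonzero. For $i\ge1$, the matrix $E_i$ has operator norm at most $\tau_{i-1}$ and rank at most $r_i=\tau_{i-1}^{-2}\le\beta n$.

\emph{Large singular values.} Fix $i\ge1$ with $r=r_i\ge1$. Let $P$ and $P'$ project onto the left and right singular vectors of $E$ with singular value above $\tau_{i-1}$. We claim that, uniformly in $E$,
\begin{align}
\|PAP\|^2+\|P'AP'\|^2\le C\beta r. \label{eq:pap}
\end{align}
The matrix $EE^T$ is a convex combination of matrices $uu^T$ with $u$ as above. Let $m=\lceil r/\beta\rceil$. By sampling, there is an average $\Sigma$ of $m$ matrices $uu^T$, with $u\in\mathcal U$, such that $\|EE^T-\Sigma\|\le C/\sqrt m$.

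Let $f(x)=\min(rx_+,1)$. Then $P=Pf(EE^T)$ and $\|f(EE^T)-f(\Sigma)\|\le Cr/\sqrt m$. For fixed $\Sigma$ we have $\Tr f(\Sigma)\le r$. So $\|f(\Sigma)Af(\Sigma)\|$ has mean at most $2r/\sqrt n$, and it is $\sqrt{2/n}$-Lipschitz in the Gaussian coordinates. A union bound over the at most $e^{Cm\beta^2n}$ choices of $\Sigma$ gives, with probability $1-e^{-\beta^2n}$,
\[
\|PAP\|\le C\big(r/\sqrt n+\beta\sqrt m+r/\sqrt m\big)\le C\sqrt{\beta r}.
\]
The same argument applies to $E^TE$. This proves \eqref{eq:pap}.

For $i\le j$ and $j\ge1$, the duality of the operator and nuclear norms gives $|q(E_i,E_j)|\le C2^{i-j}$. If also $i\ge1$, then \eqref{eq:pap} gives
\[
|q(E_i,E_j)|\le\tau_{i-1}\tau_{j-1}\|PAP\|\,\|P'AP'\|\le C\beta2^{j-i}.
\]
In that case the geometric mean of the two bounds is $C\sqrt\beta$. Let $i_0=\lceil\log_2\log n\rceil$, $F=F_{i_0}$ and $\tau=\tau_{i_0}$. Summing over the pairs with $j>i_0$,
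\[
|q(E,E)-q(F,F)|\le C2^{-i_0}+C\sqrt\beta\log^2n=o(1).
\]

\emph{Small singular values.} Since $\Tr E=0$, we have $|\Tr F|=|\Tr(E-F)|\le1/\tau=o(\sqrt n)$. For fixed $E$, therefore,
\[
\bbE\,q(F,F)=\big((\Tr F)^2+\Tr F^2\big)/n=o(1).
\]
As a quadratic form in the Gaussian coordinates, $q(F,F)$ has Hilbert--Schmidt norm at most $2/n$ and operator norm at most $2\tau^2/n$. By Hanson--Wright, it exceeds its mean by $0.1$ with probability at most $2\exp(-cn^2/\log^7n)$.

The matrices $E$ under consideration have a $1/n$-net of size $\exp(Cn^2/\log^{10}n)$. The map $E\mapsto F$ is the projection onto a convex set, so it is $1$-Lipschitz. A union bound completes the proof.\qed

\subsection{Proof of Claim~\ref{cl:barrier}}
Let $r_i$ and $r'_j$ be the row and column means of $Y$, and put $m_{ij}=1+r_i+r'_j$. Let $S$ consist of the diagonal and the pairs with $Y_{ij}+W_{ij}>2m_{ij}/\delta$. By Markov's inequality in each row and column, $S$ is sparse.

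Let $(i,j)\notin S$. If $m_{ij}\le6$, then $Y_{ij}W_{ij}\le(12/\delta)^2$, so $b(Y,W)$ controls this entry. Otherwise
\[
|Y_{ij}-W_{ij}|\le2m_{ij}/\delta\le4\big(|r_i-1|+|r_j'-1|\big)/\delta .
\]
Both $n\sum_i(r_i-1)^2$ and $n\sum_j(r'_j-1)^2$ are at most $\|\calQ^\perp(Y-W)\|^2$. Summing over $(i,j)$ proves the claim.\qed

\subsection{Proof of Claim~\ref{cl:apriori}}
The feasible matrix $W_0=\frac n{n-1}(J-I)$ maximizes $\sum_{i\ne j}\log W_{ij}$. So $\|LW\|\le\|LW_0\|\le8n$ on $\Omega$. Apply \eqref{eq:rip} with $S$ consisting of the diagonal and the pairs with $W_{ij}>2/\delta$. This gives $\|W\|\le Cn/\sqrt\delta$.

\emph{Lower bound.} As in \cite{MVVW}, we split $J$ spectrally. Let $R_\theta$ be the spectral projection of $L$ on $[-\theta,\theta]$, where $\theta=c\delta/\log n$. Let $(\lambda_a,u_a)$ and $(\lambda'_b,v_b)$ be the eigenpairs of $A$ and $B$. With probability $1-o(1)$, every interval of length $2\theta$ contains at most $C\theta n$ of the $\lambda_a$ \cite{EYY}. By rotation invariance, we may also assume $\max_a\langle u_a,\one\rangle^2\le C\log n$. Hence
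\[
\|R_\theta J\|^2=\sum_{|\lambda_a-\lambda_b'|\le\theta}\langle u_a,\one\rangle^2\langle v_b,\one\rangle^2\le Cn^2\theta\log n .
\]
Now $n^2=\langle J,W\rangle\le\|R_\theta J\|\,\|W\|+n\|LW\|/\theta$. If $c$ is small, the first term on the right is at most $n^2/2$. So $\|LW\|\ge\theta n/2$.

\emph{Rows and columns.} Take two samples $x,x'\in\Omega$ of the standard Gaussian coordinates, with operators $L,L'$ and minimizers $W,W'$. Pairing both versions of \eqref{eq:kkt} with $W'-W$ gives
\[
\|L(W'-W)\|^2+\eta\,b(W',W)=\langle(L^2-L'^2)W',\,W'-W\rangle .
\]
By \eqref{eq:rip} and Claim~\ref{cl:barrier}, $\|W'-W\|\prec n\|L-L'\|_\op\prec\sqrt n\,\|x-x'\|$. So the norm of any given row or column of $W$ or $L^2W$ is $O_\prec(\sqrt n)$-Lipschitz on $\Omega$. Extend it to all samples with the same Lipschitz constant. By permutation symmetry and $\|W\|\prec n$, its median is $O_\prec(\sqrt n)$. Gaussian concentration and a union bound give the assertion.

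\emph{Multipliers.} Pairing \eqref{eq:kkt} with $W$ gives $n\sum_i(\mu_i+\nu_i)=\|LW\|^2-\eta n(n-1)$. We may therefore normalize so that $\sum_i\mu_i=\sum_i\nu_i=O(n)$.

Averaging $\mu_i+\nu_j\le(L^2W)_{ij}$ over $j\ne i$ gives $\mu_i-\nu_i/(n-1)\le\kappa^C$. The same holds with $\mu$ and $\nu$ exchanged, so $\max(\mu_i,\nu_i)\le2\kappa^C$. For the lower bound,
\[
n\mu_i=\sum_jW_{ij}\big((L^2W)_{ij}-\nu_j\big)-\eta(n-1)\ge-\kappa^Cn .
\]
The argument for $\nu_j$ is the same.\qed

\subsection{Proof of Claim~\ref{cl:converge}}
By \eqref{eq:kkt}, $\phi(U^\ast)=W$. Also $\calQ U^\ast=\calQ(1-\alpha L^2)W$ and $\calQ^\perp W=\calQ^\perp J$, and the entries of $\calQ^\perp U^\ast$ are at most $3\Lambda$ in absolute value. So $U^\ast$ is a fixed point of \eqref{eq:scheme}.

Let $u=U^s-U^\ast$, $y=Y^s-W$ and $z=u-y$. The definition of $\phi$ gives $\langle y,z\rangle=\alpha\eta\,b(Y^s,W)$. Moreover,
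\[
\|U^{s+1}-U^\ast\|^2\le\|\calQ(1-\alpha L^2)y\|^2+\|\calQ^\perp z\|^2,\qquad\|(1-\alpha L^2)y\|^2\le\|y\|^2-\alpha\|Ly\|^2 .
\]
So the decrement $\mathfrak d=\|u\|^2-\|U^{s+1}-U^\ast\|^2$ satisfies
\[
\mathfrak d\ge2\alpha\eta\,b(Y^s,W)+\alpha\|Ly\|^2+\|\calQ^\perp(1-\alpha L^2)y\|^2+\|\calQ z\|^2 .
\]
In particular $\|u\|\le\|U^\ast\|\le\Lambda n$ at all times. By \eqref{eq:rip} and Claim~\ref{cl:barrier}, $\|y\|^2\prec\mathfrak d$. Hence also $\|\calQ u\|^2\prec\mathfrak d$.

It remains to bound $\omega=\calQ^\perp u$. The output of $\vartheta$ is at most $6\Lambda$ off the diagonal and $O_\prec(n)$ on it, so the entries of $\omega$ are $O_\prec(1)$. Call $(i,j)$ \emph{good} if $i\ne j$ and $|U^\ast_{ij}|\le10\Lambda$. On good pairs,
\[
|\omega_{ij}|\prec|y_{ij}|+|(\calQ u)_{ij}| .
\]
This is clear if $|(\calQ u)_{ij}|>1$. Otherwise $U^s_{ij}=O_\prec(1)$, and $\phi'(x)\ge c\eta/(1+x^2)$ gives $|u_{ij}|\prec|y_{ij}|$.

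Each row and column has at most $n/50$ pairs that are not good. Write $\omega_{ij}=a_i+a'_j$ with $\sum_ja_j'=0$, so that $\|\omega\|^2=n\|a\|^2+n\|a'\|^2$. The pairs that are not good then contribute at most $\|\omega\|^2/25$. Therefore $\|\omega\|^2\prec\mathfrak d$, and so $\|u\|^2\prec\mathfrak d$.

Each step thus multiplies $\|u\|^2$ by at most $1-\eta^C$. Since $\|y\|\le\|u\|$, the claim follows.\qed

\section{Technical Details for Section~\ref{sec:iteration}}\label{app:sobolev}
\begin{proof}[Proof of Claim~\ref{cl:sobolev}]
Constants in this proof depend on $j$. By the chain rule, all derivatives of $U^s$ and $Y^s$ up to order $j$ are bounded by $(n+\|A\|_\op+\|Z\|_\op)^{C\kappa}$. Any fixed moment of this bound is at most $e^{C\kappa^2}$, so events of probability $O(e^{-\kappa^3})$ are negligible. In particular, Claim~\ref{cl:influence} with parameter $\kappa^3$ gives
\[
\|U^s_{kl}\|_{1,p}\prec1\qquad\text{for }k\ne l\text{ and }p=2j^2 .
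\]

We use induction on $j$. For any matrix $X$ we have $\sum_e\|(\partial_eA)X\|^2\le2\|X\|^2$, and the same holds for $Z$. With (ii) and the Leibniz rule, this gives
\[
\|\nabla^jU^{s+1}\|_2\le\|\nabla^jY^s\|_2+C\|Y^s\|_{j-1,2}+1,
\]
where the middle term is absent for $j=0$. The cases $j=0,1$ follow, because $\|Y^s\|\le\|U^s\|+\kappa n$ and $\|\nabla Y^s\|\le\|\nabla U^s\|$.

Let $j\ge2$. We follow Moser's product estimate, using the Gaussian interpolation inequality
\[
\|f\|_{i,q}\le C\|f\|_{1,p}^{1-\theta}\|f\|_{j,2}^\theta,\qquad1\le i\le j,\quad\theta=\frac{i-1}{j-1},\quad\frac1q=\frac{1-\theta}p+\frac\theta2 .
\]
Its constant does not depend on the dimension. It follows from Meyer's inequalities \cite[Section 1.5]{Nualart} and complex interpolation of Gaussian Sobolev spaces \cite{Wat}.

The difference $\nabla^jY^s_{kl}-(\phi^s_{kl})'\nabla^jU^s_{kl}$ vanishes for $k=l$. For $k\ne l$ it is $O_\prec$ of a sum of products $\prod_{a=1}^r|\nabla^{i_a}U^s_{kl}|$, with $r\ge2$, $i_a\ge1$ and $\sum_ai_a=j$. The corresponding exponents satisfy $\sum_a\theta_a\le\frac{j-2}{j-1}$ and $\sum_a1/q_a\le\frac12$. Put $z=\max_s\|U^s\|_{j,2}/n$, which is finite. H\"older's inequality, followed by Jensen's inequality over $(k,l)$, gives
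\[
\|\nabla^jY^s\|_2\le\|\nabla^jU^s\|_2+\kappa^Cn(1+z)^{(j-2)/(j-1)} .
\]
Summing over the at most $\kappa$ steps yields $z\prec(1+z)^{(j-2)/(j-1)}$. Hence $z\prec1$, and the bound for $Y^s$ follows from the last display.
\end{proof}

\end{document}
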